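# Comparison of $\tau_C$-Suns for Two Convex Bodies in Finite-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ and $D$ be convex bodies, not necessarily symmetric, containing the origin in their interiors, in a finite-dimensional space. We give a necessary and sufficient condition on $C$ and $D$ for every closed $\tau_C$-sun to be a $\tau_D$-sun. When $C$ is a polytope, the condition says that $D$ is a Minkowski summand of a multiple of $C$. We also determine when every closed $\tau_C$-sun is a $\tau_D$-B-sun, and when every $\tau_C$-B-sun is a $\tau_D$-sun. The closed $\tau_C$-suns determine the normal cones of $C$, but not conversely: two norms on $\mathbb R^3$ can have the same normal cones and different closed $\tau_C$-suns. On $\mathbb R^8$ we construct a continuum of polyhedral norms with the same closed $\tau_C$-suns and pairwise different classes of $\tau_C$-B-suns.

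**Keywords:** Minkowski function; $\tau_C$-sun; $\tau_C$-B-sun; Kolmogorov condition; normal cone; Minkowski summand.

**Mathematics Subject Classification:** 41A65, 52A20, 52B11

## 1 Introduction

Let $X$ be a finite-dimensional real normed space. By a *body* we mean a compact convex set $C\subseteq X$ with $0\in\operatorname{int}C$, and $p_C$ denotes its Minkowski function. For a nonempty closed set $G\subseteq X$ and $x\in X$, put

$$\tau_C(x;G):=\min_{g\in G}p_C(g-x),\qquad \mathrm P^C_G(x):=\{g\in G:\ p_C(g-x)=\tau_C(x;G)\}.$$

A point $z\in \mathrm P^C_G(x)$ is *solar* if $z\in \mathrm P^C_G(z+\lambda(x-z))$ for all $\lambda>0$. In the terminology of Luo, Li and Yao [13], $G$ is a *$\tau_C$-sun* if, for every $x$, all points of $\mathrm P^C_G(x)$ are solar. It is a *$\tau_C$-B-sun* if, for every $x$, at least one is. For symmetric $C$ these are the classical strict suns and suns, respectively. Write

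$$\mathcal S(C):=\{\text{nonempty closed }\tau_C\text{-suns}\}\ \subseteq\ \mathcal B(C):=\{\tau_C\text{-B-suns}\}.$$

By [13, Theorem 4.1], $\mathcal B(C)$ consists of the closed convex sets exactly when $C$ is smooth. Thus suns cannot distinguish one smooth body from another, but they do detect a corner. This raises the question studied here: *how much of $C$ do its suns remember, and when does a sun for $C$ remain a sun for another body $D$?* The case $D=-C$ asks when solarity survives the reversal of time in the minimal time problem.

Comparing unit balls through their supporting cones goes back to work on Chebyshev sets by Brøndsted [6] and Brown [7]; see also [11, 12]. For strictly convex bodies, suns of either kind are just Chebyshev sets, and we claim no novelty in that case. Suns or strict suns have been described in some particular spaces [1, 5, 8], and convexity of suns in tangent directions is proved in [2]. We know of no comparison criterion for general bodies, where best approximations are not unique and the two kinds of suns differ.

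Our first aim is to characterize three of the four possible inclusions. The conditions are stated precisely in Definition 3.1.

| Inclusion | Necessary and sufficient condition | Result |
|---|---|---|
| $\mathcal S(C)\subseteq\mathcal B(D)$ | each normal cone of $C$ lies in some normal cone of $D$ | Theorem 4.1 |
| $\mathcal B(C)\subseteq\mathcal S(D)$ | each normal cone of $C$ lies in every normal cone of $D$ that it meets outside $0$ | Theorem 4.2 |
| $\mathcal S(C)\subseteq\mathcal S(D)$ | the domination condition (3.1) on each normal cone of $C$ | Theorem 4.3 |

The third is the main result. For a polytope $C$ it says that $\mathcal S(C)\subseteq\mathcal S(D)$ exactly when $D$ is a summand of a multiple of $C$. In particular, for $n\ge3$ the strict suns of $\ell^1_n$ determine its norm up to a scalar. Taking $D$ smooth in the second row recovers [13, Theorem 4.1] in finite dimensions.

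Our second aim is to show what normal cones fail to determine. They do not determine $\mathcal S(C)$ in dimension three. They do not determine $\mathcal B(C)$ even for symmetric polytopes, as we show in dimension eight. Hence the fourth inclusion, $\mathcal B(C)\subseteq\mathcal B(D)$, has no criterion in terms of normal cones alone. We do not characterize it.

## 2 Preliminaries

We write $\operatorname{bd}$, $\operatorname{int}$ and $\operatorname{ri}$ for boundary, interior and relative interior. For $f\in X^*$ and $c\in C$, let

$$h_C(f):=\max_C f,\qquad \gamma_C(c,f):=h_C(f)-f(c)\ge0,$$

$$N_C(c):=\{f\in X^*:\gamma_C(c,f)=0\},\qquad F_C(f):=\{c\in C:\gamma_C(c,f)=0\}.$$

Thus $N_C(c)$ is the normal cone at $c$, and $F_C(f)$ is the face exposed by $f$. For $c\in\operatorname{bd}C$, put

$$\Sigma_c:=\{f\in N_C(c):h_C(f)=1\}.$$

The symbol $\Sigma_c$ always refers to the body $C$. This set is nonempty, compact and convex, and $c\mapsto\Sigma_c$ has compact graph.

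The function $\gamma_C(\cdot,f)$ is affine and nonnegative on $C$, and $\gamma_C(c',\cdot)$ is affine and nonnegative on $\Sigma_c$. This gives the following facts.

**Proposition 2.1.** *Let $c\in\operatorname{bd}C$ and $c'\in C$.*

**(i)** *$N_C(\frac{c+c'}2)=N_C(c)\cap N_C(c')$.*

**(ii)** *If $E\subseteq C$ is convex, $c\in\operatorname{ri}E$ and $c'\in E$, then $N_C(c)\subseteq N_C(c')$.*

**(iii)** *If $\Sigma_c\not\subseteq N_C(c')$, then $\Sigma_c\cap N_C(c')$ misses $\operatorname{ri}\Sigma_c$ and has smaller dimension than $\Sigma_c$.*

Let $G$ be nonempty and closed. For $z\in G$ and a nonempty compact set $A\subseteq X^*\setminus\{0\}$, we write $\mathrm{KC}(z,A)$ for the Kolmogorov condition

$$\max_{f\in A}f(g-z)\ge0,\quad\forall\,g\in G.$$

It persists when $A$ is enlarged. It also passes to the limit when $z_k\to z$ and $A_k\to A$ in the Hausdorff metric. If $A_k\subseteq\Sigma_{c_k}$, then along a subsequence $c_k\to c$ and $A_k\to A\subseteq\Sigma_c$.

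**Proposition 2.2** (cf. [13, Theorems 3.1 and 3.2])**.** *Let $z=x+rc\in G$, where $r>0$ and $c\in\operatorname{bd}C$. Then $z$ is a solar point of $\mathrm P^C_G(x)$ if and only if $\mathrm{KC}(z,\Sigma_c)$ holds.*

Indeed, both conditions say that $G$ misses the set

$$\bigcup_{\lambda>0}\operatorname{int}\big(z+\lambda(C-c)\big)=\{y: f(y-z)<0\ \ \forall f\in\Sigma_c\}.$$

Let $H^k$ denote reduced Čech cohomology with rational coefficients. A nonempty compact set is *acyclic* if all these groups vanish. For (i) and (ii) below see [15, Section 6.6 and Theorem 6.9.15]; for (iii) see [9].

**Proposition 2.3.**

**(i)** *Every class on a compact set $Y\subseteq X$ extends to a neighborhood of $Y$. If $Y$ is the intersection of decreasing compact sets $Y_j$, then a class on $Y_1$ that vanishes on $Y$ vanishes on some $Y_j$.*

**(ii)** (Vietoris–Begle) *Let $\pi:\Gamma\to Y$ be a continuous surjection of compact metric spaces whose fibers have $H^j=0$ for $0\le j<k$. Then $\pi^*$ is injective on $H^k(Y)$.*

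**(iii)** (Eilenberg–Montgomery) *Let $Q$ be a nonempty finite-dimensional compact convex set, $\Gamma$ a compact metric space, and $\pi,\psi:\Gamma\to Q$ continuous. If all fibers of $\pi$ are acyclic, then $\pi$ and $\psi$ agree at some point.*

## 3 An existence theorem for the Kolmogorov condition

From now on $C$ and $D$ are bodies in $X$.

**Definition 3.1.** We say that

**(a)** $C$ *weakly refines* $D$ if, for each $c\in\operatorname{bd}C$, there is $d\in D$ with $\Sigma_c\subseteq N_D(d)$;

**(b)** $C$ *refines* $D$ if, whenever $c\in\operatorname{bd}C$, $d\in D$ and $\Sigma_c\not\subseteq N_D(d)$, there is $c'\in C$ such that

$$\Sigma_c\not\subseteq N_C(c')\quad\text{and}\quad\gamma_C(c',f)\le\gamma_D(d,f),\quad\forall f\in\Sigma_c;\tag{3.1}$$

**(c)** $C$ *strongly refines* $D$ if, for $c\in\operatorname{bd}C$ and $d\in D$, the relation $\Sigma_c\cap N_D(d)\neq\emptyset$ implies $\Sigma_c\subseteq N_D(d)$.

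In words, (b) says that on each normal cone of $C$, every nonzero gap function $\gamma_D(d,\cdot)$ dominates a nonzero gap function of $C$.

**Remark 3.1.** If $\Sigma_c\cap N_D(d)=\emptyset$, then $c'=(1-\varepsilon)c$ satisfies (3.1) for small $\varepsilon>0$. In particular, (c) implies (b).

**Proposition 3.1.** *Suppose that $C$ refines $D$. Then $C$ weakly refines $D$, and every nonempty set $A=\Sigma_c\cap N_D(d)$ equals $\Sigma_{c_1}$ for some $c_1\in\operatorname{bd}C$.*

*Proof.* Take $f_0\in\operatorname{ri}\Sigma_c$ and $d\in F_D(f_0)$. A point $c'$ satisfying (3.1) would have $f_0\in N_C(c')$, contrary to Proposition 2.1(iii). Hence $\Sigma_c\subseteq N_D(d)$.

For the second assertion, choose $c_1$ with $A\subseteq\Sigma_{c_1}\subseteq\Sigma_c$ and $\dim\Sigma_{c_1}$ least possible. Suppose that $\Sigma_{c_1}\not\subseteq N_D(d)$, and take $c'$ as in (3.1) for the pair $(c_1,d)$. Then $A\subseteq N_C(c')$. By Proposition 2.1(i) and (iii), the point $(c_1+c')/2$ contradicts minimality. So $\Sigma_{c_1}=A$. □

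We need an auxiliary topological fact. Earlier results on the connectedness of suns are surveyed in [3]. Having no reference that covers all dimensions, we include a proof.

**Proposition 3.2.** *If $G\in\mathcal S(C)$, then $\mathrm P^C_G(x)$ is acyclic for every $x\in X$.*

*Proof.* Let $k\ge0$, and assume inductively that $H^j(\mathrm P^C_G(w))=0$ for all $w\in X$ and $0\le j<k$. By Proposition 2.3(i), it suffices to show that $H^k(G\cap B)=0$ whenever $B=x+\rho C$ and $\rho>\tau_C(x;G)$.

Extend a given class on $G\cap B$ to a class $\omega$ on a neighborhood $V$. Fix $t\in(0,1)$ so small that $V$ contains all points within distance $t\operatorname{diam}B$ of $G\cap B$. Choose $g\in G\cap\operatorname{int}B$. For $s\in[0,1]$ put

$$x_s=g+s(x-g),\qquad B_s=g+s(B-g)=x_s+s\rho C,\qquad Y_s=G\cap B_s.$$

The set $J=\{s:\omega|_{Y_s}=0\}$ is an interval containing $0$. By Proposition 2.3(i), it cannot have a largest element less than $1$. Thus $s:=\sup J>0$, and it is enough to prove that $s\in J$.

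For $y\in Y_s$, consider the ball $B^y=y+t(B_s-y)\subseteq B_s$, with center $w_y=y+t(x_s-y)$. Its interior meets $G$. Otherwise we would have $y\in\operatorname{bd}B_s$ and $y\in\mathrm P^C_G(w_y)$. Solarity would then give $y\in\mathrm P^C_G(x_s)$, although $g\in\operatorname{int}B_s$. Therefore

$$\mathrm P^C_G(w_y)\subseteq\operatorname{int}B^y\subseteq\operatorname{int}B_s .$$

Let $\pi_1,\pi_2$ be the coordinate projections of the compact set

$$\Gamma=\{(y,z):y\in Y_s,\ z\in\mathrm P^C_G(w_y)\}.$$

By the choice of $t$, they are homotopic in $V$ along straight lines. The compact set $\pi_2(\Gamma)\subseteq G\cap\operatorname{int}B_s$ lies in $Y_{s'}$ for some $s'<s$. Hence $\pi_1^*\omega=\pi_2^*\omega=0$. By the inductive hypothesis and Proposition 2.3(ii), $\omega|_{Y_s}=0$. □

**Definition 3.2.** Let $z\in G$, $x\ne z$ and $d=(z-x)/p_D(z-x)$. We call $z$ *anchored* for $x$ if $\mathrm{KC}(z,A)$ holds for some nonempty compact $A\subseteq\Sigma_c\cap N_D(d)$, where $c\in\operatorname{bd}C$.

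**Remark 3.2.** By Proposition 2.2 applied to $D$, an anchored point is a solar point of $\mathrm P^D_G(x)$. For fixed $x\notin G$, the anchored points form a closed set, by the limit properties of $\mathrm{KC}$.

The next theorem produces anchored points, even when the point being approximated depends on its approximant. The use of the Eilenberg–Montgomery theorem to obtain solarity is due to Vlasov; see [16].

**Theorem 3.1.** *Suppose that $C$ weakly refines $D$ and $G\in\mathcal S(C)$. Let $\xi:X\to X$ be continuous and bounded. Then there is $z\in G$ such that $z=\xi(z)$ or $z$ is anchored for $\xi(z)$.*

*Proof.* Assume that $\xi$ has no fixed point in $G$. Let $Q_0\supseteq\xi(X)$ be compact and convex, and fix $g_1\in G$. Put

$$m=\min\{h_D(f):h_C(f)=1\}>0,\qquad M=\max_{x\in Q_0}p_C(g_1-x),$$

and fix $R>2M/m$.

Let $0<\varepsilon<m/2$. For each $c_0\in\operatorname{bd}C$, choose $d\in D$ with $\Sigma_{c_0}\subseteq N_D(d)$. Then $\gamma_D(d,\cdot)<\varepsilon$ on $\Sigma_c$ for all $c$ near $c_0$. Since $\gamma_D$ is affine in $d$, a partition of unity gives a continuous map $d_\varepsilon:\operatorname{bd}C\to D$ such that

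$$\gamma_D(d_\varepsilon(c),f)<\varepsilon,\quad\forall\,c\in\operatorname{bd}C,\ \forall f\in\Sigma_c.\tag{3.2}$$

Define continuous maps by

$$\varphi(rc)=r\,d_\varepsilon(c)\quad(r\ge0,\ c\in\operatorname{bd}C),\qquad w(x,v)=x+\varphi(v)-v,$$

and let $\varrho$ be the radial retraction of $X$ onto $RC$. Set $Q=Q_0\times RC$ and

$$\Gamma=\{(x,v,z):(x,v)\in Q,\ z\in\mathrm P^C_G(w(x,v))\}.$$

By Propositions 3.2 and 2.3(iii), the maps

$$\pi(x,v,z)=(x,v),\qquad\psi(x,v,z)=\big(\xi(z),\varrho(z-w(x,v))\big)$$

agree at some point of $\Gamma$. There $x=\xi(z)$ and $z-w(x,v)=(1+\mu)v$, where $\mu\ge0$, and $\mu=0$ if $p_C(v)<R$.

If $v=0$, then $z=x=\xi(z)$, which we excluded. So $v=rc$ with $r>0$ and $c\in\operatorname{bd}C$, and

$$z-x=r\,d_\varepsilon(c)+\mu rc.$$

Since $G\in\mathcal S(C)$, Proposition 2.2 gives $\mathrm{KC}(z,\Sigma_c)$. Choose $f\in\Sigma_c$ with $f(g_1)\ge f(z)$. By (3.2),

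$$M\ge f(g_1-x)\ge f(z-x)\ge r(m-\varepsilon)\ge rm/2.$$

Hence $r<R$, so $\mu=0$ and $z-\xi(z)=r\,d_\varepsilon(c)$.

All these data remain bounded as $\varepsilon\to0$. Passing to a subsequence, we obtain $z\in G$, $r\ge0$, $d\in D$, $c\in\operatorname{bd}C$ and a nonempty compact $A\subseteq\Sigma_c$ such that $z-\xi(z)=rd$ and $\mathrm{KC}(z,A)$ holds. By (3.2), $A\subseteq N_D(d)$, and so $d\in\operatorname{bd}D$. Finally $r>0$, since $z\neq\xi(z)$. Thus $z$ is anchored for $\xi(z)$. □

## 4 Characterization of the inclusions

We begin with the suns that will show our conditions to be necessary.

**Proposition 4.1.** *Let $c\in\operatorname{bd}C$. Let $\theta:X\to\mathbb R$ be continuous, with $\theta(y)\le\theta(y')$ whenever $f(y)\le f(y')$ for all $f\in\Sigma_c$. If $G=\{\theta\ge0\}$ is nonempty, then $G\in\mathcal B(C)$. Moreover, $G\in\mathcal S(C)$ provided that, for all $x\in X$, $r>0$ and $c'\in C$,*

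$$\theta(x+rc')=\theta(x+rc)\ \Longrightarrow\ \Sigma_c\subseteq N_C(c').\tag{4.1}$$

*Proof.* Let $x\notin G$, $r=\tau_C(x;G)$ and $x+rc'\in\mathrm P^C_G(x)$. Then $\theta(x+rc)\ge\theta(x+rc')\ge0$, while $\theta(x+sc)<0$ for $0\le s<r$. So $\theta(x+rc)=\theta(x+rc')=0$.

Suppose that $f(y)<f(x+rc)$ for all $f\in\Sigma_c$. By compactness there is $s\in[0,r)$ with $f(y)\le f(x+sc)$ for all $f\in\Sigma_c$, and hence $y\notin G$. This proves $\mathrm{KC}(x+rc,\Sigma_c)$, so $x+rc$ is solar.

Under (4.1), each $f\in\Sigma_c$ belongs to $\Sigma_{c'}$ and takes the same value at $x+rc'$ as at $x+rc$. Hence $x+rc'$ is solar too. □

**Example 4.1.** For $f_1,f_2\in\Sigma_c$, let

$$\theta=\max_{i=1,2}\big(f_i-h_D(f_i)\big),\qquad G(f_1,f_2)=\{\theta\ge0\}.$$

This is a union of two half-spaces, as in the proof of [13, Theorem 4.1]. It belongs to $\mathcal B(C)$. The equality in (4.1) forces $f_i(c')=1$ for some $i$. Hence, by Proposition 2.1(iii), $G(f_1,f_2)\in\mathcal S(C)$ if $f_1,f_2\in\operatorname{ri}\Sigma_c$.

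The set of best $\tau_D$-approximations to $0$ from $G(f_1,f_2)$ is $F_D(f_1)\cup F_D(f_2)$. A point $d$ lying in only one of these faces is not solar. For if, say, $f_2(d)<h_D(f_2)$, then $f_2$ exceeds $h_D(f_2)$ somewhere in the interior of the dilated ball $d+2(D-d)$.

**Theorem 4.1.** *$\mathcal S(C)\subseteq\mathcal B(D)$ if and only if $C$ weakly refines $D$.*

*Proof.* "$\Longleftarrow$". For $G\in\mathcal S(C)$ and $x\notin G$, apply Theorem 3.1 with $\xi\equiv x$.

"$\Longrightarrow$". Let $c\in\operatorname{bd}C$. By Example 4.1, $F_D(f_1)\cap F_D(f_2)\ne\emptyset$ for all $f_1,f_2\in\operatorname{ri}\Sigma_c$. That is, $h_D(f_1+f_2)=h_D(f_1)+h_D(f_2)$. By continuity, $h_D$ is affine on $\Sigma_c$.

Take $f_0\in\operatorname{ri}\Sigma_c$ and $d\in F_D(f_0)$. The nonnegative affine function $\gamma_D(d,\cdot)$ on $\Sigma_c$ vanishes at $f_0$, so it vanishes identically. □

**Theorem 4.2.** *$\mathcal B(C)\subseteq\mathcal S(D)$ if and only if $C$ strongly refines $D$.*

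*Proof.* "$\Longrightarrow$". If $f_1\in\Sigma_c\cap N_D(d)$ and $f_2\in\Sigma_c\setminus N_D(d)$, then $G(f_1,f_2)\in\mathcal B(C)\setminus\mathcal S(D)$.

"$\Longleftarrow$". Let $G\in\mathcal B(C)$, $x\notin G$ and $y\in\mathrm P^D_G(x)$. After translating and dilating $G$, we may assume that $x=0$ and $\tau_D(0;G)=1$.

For $\varepsilon\in(0,1)$, let $r_\varepsilon$ be the minimum of $\tau_C(\cdot;G)$ on $(1-\varepsilon)D$, attained at $(1-\varepsilon)d_\varepsilon$. Then $0<r_\varepsilon\le\varepsilon p_C(y)$. Choose a solar best $\tau_C$-approximation to that point,

$$z_\varepsilon=(1-\varepsilon)d_\varepsilon+r_\varepsilon c_\varepsilon,\qquad c_\varepsilon\in\operatorname{bd}C.$$

By minimality of $r_\varepsilon$, the point $z_\varepsilon$ lies on the boundary of $(1-\varepsilon)D+r_\varepsilon C$. A supporting functional there, suitably normalized, belongs to $\Sigma_{c_\varepsilon}\cap N_D(d_\varepsilon)$.

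Letting $\varepsilon\to0$ along a subsequence, we obtain $d\in G\cap D$ and $c\in\operatorname{bd}C$ with $\mathrm{KC}(d,\Sigma_c)$ and $\Sigma_c\cap N_D(d)\neq\emptyset$. Thus $\Sigma_c\subseteq N_D(d)$. Some $f\in\Sigma_c$ satisfies $f(y)\ge f(d)=h_D(f)$, so $\Sigma_c$ meets $N_D(y)$. Hence $\Sigma_c\subseteq N_D(y)$ as well. It follows that $f(y)=f(d)$ for all $f\in\Sigma_c$, and $y$ is anchored for $0$. □

We now come to the main theorem.

**Theorem 4.3.** *$\mathcal S(C)\subseteq\mathcal S(D)$ if and only if $C$ refines $D$.*

*Proof.* "$\Longrightarrow$". Suppose that $\Sigma_c\not\subseteq N_D(d)$ and no $c'$ satisfies (3.1). By Theorem 4.1, there is $d_0\in D$ with $\Sigma_c\subseteq N_D(d_0)$. By Remark 3.1, there is $f_1\in\Sigma_c\cap N_D(d)$. Extend $f_1$ to a dense sequence $(f_i)$ in $\Sigma_c$, and put

$$\psi_i(s)=(s-h_D(f_i))^+-(f_i(d)-s)^+,\qquad\theta(y)=\sum_{i\ge1}2^{-i}\psi_i(f_i(y)),\qquad G=\{\theta\ge0\}.$$

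(Summing a countable family to make monotonicity as strict as possible is a device familiar from weak KAM theory.) Each $\psi_i$ is nondecreasing. Its only interval of constancy is $[f_i(d),h_D(f_i)]$, which has length $\gamma_D(d,f_i)$. Also $\theta(d)=0$.

We verify (4.1). If $\theta(x+rc')=\theta(x+rc)$, then the two series agree term by term. Hence $r\gamma_C(c',f_i)\le\gamma_D(d,f_i)$ for all $i$. By density, the point $c''=c+\min\{r,1\}(c'-c)$ satisfies

$$\gamma_C(c'',f)=\min\{r,1\}\,\gamma_C(c',f)\le\gamma_D(d,f),\quad\forall f\in\Sigma_c.$$

Since (3.1) has no solution, $\gamma_C(c',\cdot)$ vanishes on $\Sigma_c$. Thus $G\in\mathcal S(C)$.

On $\operatorname{int}D$, all terms of $\theta$ are nonpositive and the first is negative. So $d\in\mathrm P^D_G(0)$. On the other hand,

$$\theta(2d_0-d)=\sum_i2^{-i}\gamma_D(d,f_i)>0,$$

so $G$ meets the interior of $d+2(D-d)$. Hence $G\notin\mathcal S(D)$, a contradiction.

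"$\Longleftarrow$". Let $G\in\mathcal S(C)$. Call $x\notin G$ *bad* if some point of $\mathrm P^D_G(x)$ is not anchored for $x$. By Remark 3.2, it suffices to show that there are no bad points. Suppose otherwise.

*Step 1. Reduction to a single face.* For $x\notin G$, put $B_x=x+\tau_D(x;G)D$. For $b\in B_x$, let $E(x,b)$ be the smallest face of $B_x$ containing $b$. This face need not be exposed, and $b$ lies in its relative interior. Choose a bad point $x$ for which

$$\kappa(x):=\max\{\dim E(x,z):z\in\mathrm P^D_G(x)\}$$

takes its least value $\kappa$. Write $Z=\mathrm P^D_G(x)$, and let $U$ be the set of points of $Z$ that are not anchored for $x$. Then $U$ is nonempty and relatively open in $Z$.

Take $y\in U$, $t\in(0,1)$ and $x'=y+t(x-y)$. Then

$$B_{x'}=y+t(B_x-y),\qquad\mathrm P^D_G(x')=Z\cap B_{x'}.\tag{4.2}$$

The point $y$ is not anchored for $x'$, so $\kappa(x')\ge\kappa$. Let $z=y+t(b-y)\in Z\cap B_{x'}$, with $b\in B_x$. The face $E(x,z)$ contains both $y$ and $b$, and therefore

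$$\dim E(x',z)=\dim E(x,b)\le\dim E(x,z)\le\kappa.$$

Thus $\kappa(x')=\kappa$, and some $z\in Z\cap B_{x'}$ has $\dim E(x,z)=\kappa$. Letting $t\to0$, we get

$$U\subseteq\overline{\{z\in Z:\dim E(x,z)=\kappa\}}.\tag{4.3}$$

Since $U$ is relatively open, we can choose $y\in U$ with $\dim E(x,y)=\kappa$. Use this $y$ and $t=1/2$ above. For each $z\in Z\cap B_{x'}$, the face $E(x,z)$ contains $E(x,y)$, and so equals it by dimension. Hence $b\in E(x,y)$, that is, $z\in E(x',y)$.

Replace $x$ by $x'$, and redefine $Z$ and $U$ accordingly. The new point is also bad with minimal $\kappa$, so (4.3) applies to it. After a translation and a dilation, we have $x=0$, $B_x=D$, and a face $E$ of $D$ of dimension $\kappa$ such that

$$Z\subseteq E,\qquad U\subseteq\overline{Z\cap\operatorname{ri}E}.\tag{4.4}$$

*Step 2. The set $U$ is not closed.* Otherwise there is a continuous $\chi:X\to[0,1]$ equal to $1$ on $U$ and to $0$ on $Z\setminus U$. Fix $y\in U$ and apply Theorem 3.1 to $\xi(z)=(1-\chi(z))y$. The resulting point $z$ belongs to $\mathrm P^D_G(\xi(z))$.

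If $\chi(z)=0$, then $\xi(z)=y\in G$, so $z=y$. This is impossible because $\chi(y)=1$. Hence $\chi(z)>0$, and (4.2) gives $z\in Z$. It follows that $z\in U$ and $\xi(z)=0\ne z$. By Theorem 3.1, $z$ is then anchored for $0$, a contradiction.

*Step 3. Lowering the dimension of the anchor.* By Step 2 and (4.4), there is an anchored point $z\in Z$ that is a limit of points $y_k\in Z\cap\operatorname{ri}E$. By Proposition 3.1, there is $c\in\operatorname{bd}C$ such that

$$\Sigma_c\subseteq N_D(z)\quad\text{and}\quad\mathrm{KC}(z,\Sigma_c).\tag{4.5}$$

Choose such a $c$ with $\dim\Sigma_c$ least possible, and fix $d\in\operatorname{ri}E$.

If $\Sigma_c\subseteq N_D(d)$, then each $f\in\Sigma_c$ equals $h_D(f)$ on all of $E$. By (4.4) and (4.5), every point of $Z$ would be anchored. Since $U\neq\emptyset$, we conclude that $\Sigma_c\not\subseteq N_D(d)$.

Take $c'$ as in (3.1), and put $\tilde c=(c+c')/2$. Since $y_k\in\operatorname{ri}E$, we can write $y_k=s_kd+(1-s_k)e_k$ with $s_k\in(0,1)$ and $e_k\in E$. For $f\in\Sigma_c$,

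$$s_k\gamma_C(\tilde c,f)\le s_k\gamma_D(d,f)\le\gamma_D(y_k,f).$$

Consequently, the $C$-ball $B_k=y_k+s_k(C-\tilde c)$ satisfies

$$\max_{B_k}f=f(y_k)+s_k\gamma_C(\tilde c,f)\le h_D(f)=f(z),\quad\forall f\in\Sigma_c.$$

By $\mathrm{KC}(z,\Sigma_c)$, its interior misses $G$. But $y_k\in G\cap B_k$. Hence $\tilde c\in\operatorname{bd}C$ and $y_k\in\mathrm P^C_G(y_k-s_k\tilde c)$.

Because $G\in\mathcal S(C)$, we obtain $\mathrm{KC}(y_k,\Sigma_{\tilde c})$, and in the limit $\mathrm{KC}(z,\Sigma_{\tilde c})$. By Proposition 2.1, $\Sigma_{\tilde c}=\Sigma_c\cap N_C(c')$ has smaller dimension than $\Sigma_c$. This contradicts the choice of $c$. □

The criterion simplifies when the normal cones are polyhedral. This covers all polytopes and all planar bodies.

**Corollary 4.1.**

**(i)** *If all normal cones of $C$ are polyhedral, then $\mathcal S(C)\subseteq\mathcal S(D)$ if and only if*

$$F_C(f)=F_C(f')\ \Longrightarrow\ F_D(f)=F_D(f'),\quad\forall f,f'\in X^*\setminus\{0\}.\tag{4.6}$$

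**(ii)** *For arbitrary bodies, $\mathcal S(C)=\mathcal S(D)$ implies that $C$ and $D$ have the same family of normal cones. The converse holds if these cones are polyhedral.*

*Proof.* **(i)** Suppose that $C$ refines $D$ and $F_C(f)=F_C(f')=F$. Take $c\in\operatorname{ri}F$ and normalize so that $f,f'\in\Sigma_c$. If $d\in F_D(f)\setminus F_D(f')$, then the point $c'$ in (3.1) lies in $F$. This contradicts Proposition 2.1(ii). By symmetry, $F_D(f)=F_D(f')$.

Conversely, assume (4.6). Fix $c\in\operatorname{bd}C$ and $f_0\in\operatorname{ri}\Sigma_c$. By Proposition 2.1(iii), all functionals in $\operatorname{ri}\Sigma_c$ expose the same face of $C$. They therefore expose the same face of $D$, so

$$F_D(f_0)=\{d_0\in D:\Sigma_c\subseteq N_D(d_0)\}.$$

In particular, $h_D$ is affine on $\Sigma_c$. Let $\Sigma_c\not\subseteq N_D(d)$, and put $A=\Sigma_c\cap N_D(d)$. By Remark 3.1 we may assume that $A\neq\emptyset$; take $f\in\operatorname{ri}A$.

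Since $d\in F_D(f)\setminus F_D(f_0)$, condition (4.6) shows that the inclusion $F_C(f_0)\subseteq F_C(f)$ is proper. Choose $c_1\in F_C(f)\setminus F_C(f_0)$. Then $\gamma_C(c_1,\cdot)$ vanishes on $A$ but not on all of $\Sigma_c$. Comparing values at the finitely many vertices of $\Sigma_c$, we see that $c'=c+\varepsilon(c_1-c)$ satisfies (3.1) for small $\varepsilon>0$.

**(ii)** If $\mathcal S(C)=\mathcal S(D)$, the bodies refine each other. Let $d\in\operatorname{bd}D$. By the first assertion of Proposition 3.1, with the bodies interchanged, $N_D(d)\subseteq N_C(c)$ for some $c$. By its second assertion, $N_D(d)=N_C(c_1)$ for some $c_1$. Symmetry gives equality of the two families.

The converse follows from (i), because $F_C(f)=F_C(f')$ means that $f$ and $f'$ lie in the same normal cones of $C$. □

**Corollary 4.2.** *If $C$ is a polytope, the following statements are equivalent.*

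**(i)** *$\mathcal S(C)\subseteq\mathcal S(D)$.*

**(ii)** *$\mathcal S(C)\subseteq\mathcal B(D)$.*

**(iii)** *$\lambda C=D+D'$ for some $\lambda>0$ and some compact convex set $D'$.*

*Proof.* **(i)$\Longrightarrow$(ii)** is clear.

**(ii)$\Longrightarrow$(iii).** By Theorem 4.1, $h_D$ is linear on each cone of the normal fan of $C$. We follow Shephard's argument [14]. The function $h_C$ has a strict convex bend across each of the finitely many walls of this fan. So $\lambda h_C-h_D$ is convex for large $\lambda$, and is the support function of a set $D'$.

**(iii)$\Longrightarrow$(i).** Adding a multiple of $C$ to $D'$, we may assume that $\lambda\ge1$. Given $c\in\operatorname{bd}C$ and $d\in D$, write $\lambda c=d_0+d'$ with $d_0\in D$ and $d'\in D'$. Then $c'=(d+d')/\lambda\in C$ satisfies $\gamma_C(c',\cdot)=\gamma_D(d,\cdot)/\lambda$ on $\Sigma_c$. Hence $C$ refines $D$. □

**Remark 4.1.** For a polytope or a planar body $C$, Corollary 4.1 settles the question of time reversal: $\mathcal S(C)=\mathcal S(-C)$ exactly when the family of normal cones of $C$ is centrally symmetric. The body itself need not be.

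**Remark 4.2.** In dimension at least three, every summand of a simplicial polytope is a point or a positive homothet of it [10, Section 15.1]. For such $C$, the inclusion $\mathcal S(C)\subseteq\mathcal S(D)$ therefore forces $D$ to be a positive homothet of $C$. In particular, for $n\ge3$, a norm in which all strict suns of $\ell^1_n$ remain strict suns is a multiple of the $\ell^1$ norm.

## 5 Bodies with the same normal cones and different suns

We first show that polyhedrality cannot be dropped from Corollary 4.1, even for norms. By that corollary, dimension three is the least possible.

**Example 5.1.** Let $X=X^*=\mathbb R^3$, $e=(0,0,1)$ and $L=\{(a,b):|b|\le1-a^2\}$. Let $K$ be the symmetric body whose polar is the sum of $L\times\{0\}$ and the Euclidean unit ball. This polar is smooth, and its only exposed faces other than points are $L\times\{\pm1\}$. Hence $K$ is strictly convex. Its nonzero normal cones are $\pm\sigma=N_K(\pm e)$, where $\sigma$ is the cone over $L\times\{1\}$, and the rays outside $\pm\sigma$.

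Put $u_1=(1,0,-1)$, $u_2=(1,\frac12,-1)$, and

$$C=K+[-u_1,u_1],\qquad D=K+[-u_2,u_2].$$

For $f=(a,b,1)\in\sigma$ we have $f(u_1)=a-1$ and $f(u_2)\le-\frac12(1-a)^2$. Both values are negative except at $f_0=(1,0,1)$, where both vanish. Normal cones of a sum are intersections of normal cones of the summands. So $C$ and $D$ have the same nonzero normal cones: $\pm\sigma$, the rays through $\pm f_0$, and the rays outside $\pm\sigma$.

Take $c=e-u_1$ and $d=e+u_2$. Then $N_C(c)=\sigma$, and $\gamma_D(d,f)=-2f(u_2)$ is not identically zero on $\sigma$. Suppose that $c'=k+su_1$, with $k\in K$ and $|s|\le1$, satisfies the inequality in (3.1). By homogeneity, the inequality holds on all of $\sigma$. At $f_0$ it gives $k=e$. At $f=(a,1-a^2,1)$ it then reads

$$(1+s)(1-a)\le(1-a)^2,\qquad -1\le a<1.$$

Hence $s=-1$ and $c'=c$. So $C$ does not refine $D$, and $\mathcal S(C)\not\subseteq\mathcal S(D)$ by Theorem 4.3.

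For B-suns, normal cones are insufficient even among polytopes.

**Theorem 5.1.** *In dimension eight there are centrally symmetric polytopes $C_\alpha$, $\alpha\ge1$, with a common normal fan, and closed sets $G_\beta$, $\beta\ge1$, such that*

$$G_\beta\in\mathcal B(C_\alpha)\iff\alpha\ge\beta.$$

*Consequently, the classes $\mathcal S(C_\alpha)$ all coincide, while the classes $\mathcal B(C_\alpha)$ are pairwise different.*

*Proof.* Let

$$X=\{(y,t)\in\mathbb R^9\times\mathbb R:\ y_1+\dots+y_6=0,\ \ y_7+y_8+y_9=0\},$$

and let $e=(0,1)$. Consider the simplices

$$\Delta_1=\{(y,0)\in X:y_1,\dots,y_6\le1,\ y_7=y_8=y_9=0\},$$

$$\Delta_2=\{(y,0)\in X:y_1=\dots=y_6=0,\ y_7,y_8,y_9\le1\}.$$

Put $P_j=\operatorname{conv}(\Delta_j\cup\{-e\})$ and

$$C_\alpha=(P_1-P_1)+\alpha(P_2-P_2).$$

These are full-dimensional symmetric polytopes. Their normal fan is the common refinement of the fans of the two summands, so it does not depend on $\alpha$.

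For $k=1,2,3$, let

$$I_k=\big(\{1,\dots,6\}\setminus\{2k-1,2k\}\big)\cup\{6+k\}.$$

Set $\beta_i=1$ for $i\le6$ and $\beta_i=\beta$ for $i\ge7$. Define

$$m(y)=\max_k\min_{i\in I_k}\frac{y_i}{\beta_i}\quad(y\in\mathbb R^9),\qquad\theta(y,t)=6t+m(y),\qquad G_\beta=\{\theta\ge0\}\subseteq X.$$

We first compute the maximum of $\theta$ on a ball $B=x+rC_\alpha$. The top face of $B$, where $t$ is largest, has the form

$$T=\{(y,t_0)\in X:y_i\le a_i\ \ \forall i\}.$$

Here $a_1,\dots,a_6$ have mean $r$, and $a_7,a_8,a_9$ have mean $\alpha r$. For any $j\le6<j'$, the face $T$ has a vertex with $y_i=a_i$ for all $i\notin\{j,j'\}$.

A point of $B$ at height $t_0-\delta$ differs from some point of $T$ by at most $5\delta$ in every coordinate $y_i$. Indeed, this holds for each of $\pm P_1,\pm P_2$, and is preserved by sums, translations and dilations. Since $m$ is $1$-Lipschitz in the maximum norm, $\theta$ attains its maximum over $B$ only on $T$.

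Choose $k$ attaining the maximum in $m(a)$, and choose $j\le6<j'$ outside $I_k$. The corresponding vertex and the monotonicity of $m$ give

$$\max_B\theta=6t_0+m(a).\tag{5.1}$$

As $\theta$ is strictly increasing in $t$, the interior of $B$ misses $G_\beta$ exactly when this maximum is nonpositive. A dilation by $\lambda$ about $(y,t_0)\in T$ preserves $t_0$ and replaces $a$ by $a'=y+\lambda(a-y)$.

*Suppose that $\alpha\ge\beta$.* Let $x\notin G_\beta$ and $r=\tau_{C_\alpha}(x;G_\beta)$, so that the maximum (5.1) is zero. The set $J=\{i:a_i/\beta_i\le m(a)\}$ meets each of $I_1,I_2,I_3$. If it contained no index $i\le6$, it would equal $\{7,8,9\}$. Taking means would give $r>m(a)\ge\alpha r/\beta$, which is impossible.

Thus there are $l$, $i\in J\cap\{2l-1,2l\}$ and $i'\in J\cap I_l$. The pair $\{i,i'\}$ meets each of $I_1,I_2,I_3$. It contains at most one of $2k-1,2k$, and at most one of $7,8,9$. We can therefore choose $j\le6<j'$ outside $I_k\cup\{i,i'\}$.

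The corresponding vertex $z$ lies in $B\cap G_\beta$. Every dilation about $z$ leaves $a_i$ and $a_{i'}$ unchanged, so $m(a')\le m(a)$. By (5.1), the interior of the dilated ball misses $G_\beta$. Hence $z$ is solar, and $G_\beta\in\mathcal B(C_\alpha)$.

*Suppose that $\alpha<\beta$.* Translate $C_\alpha$ along $e$ so that $t_0=-\alpha/(6\beta)$. Then $a_i=1$ for $i\le6$ and $a_i=\alpha$ for $i\ge7$. So $m(a)=\alpha/\beta$, and the maximum (5.1) is zero. Every best approximation to the center of this ball is therefore a point $(y,t_0)\in T$.

Since $y_7+y_8+y_9=0$, we have $y_{6+l}<\alpha$ for some $l$. Dilating by $2$ about $(y,t_0)$ gives $a'\ge a$ and $a'_{6+l}>\alpha$. Hence $m(a')>\alpha/\beta$, and the interior of the dilated ball meets $G_\beta$. No best approximation is solar, so $G_\beta\notin\mathcal B(C_\alpha)$.

Finally, the classes $\mathcal S(C_\alpha)$ coincide by Corollary 4.1(ii). □

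**Remark 5.1.** We do not know the least dimension in which two polytopes with the same normal fan can have different B-suns.
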